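# ON THE INTERNAL DEPENDENCE OF LOG-CONCAVE RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

When variables are jointly Gaussian, transforming them one at a time cannot increase the sum of the $k$ largest eigenvalues of their correlation matrix. We determine how much this sum can increase when the variables are affine functions of a uniform point in a convex body in $\mathbf R^N$. For every $k$ and all square-integrable transformations, the factor is at most a universal constant times $N^{2/3}$. This order is attained for every $k\le N^{1/3}$. For $M\le N$ uncorrelated variables of this kind, the largest possible sum has order $\min(M,kN^{2/3})$. The upper bound extends to all log-concave distributions in $\mathbf R^N$ if the standardized transformations have fourth moments at most $e^N$. Without some restriction on the transformations, that extension is false.

*AMS subject classifications.* 62H20, 62H25, 52A23.

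*Key words and phrases.* Maximal correlation, nonlinear principal components, log-concavity, half-space depth.

## 1. Introduction.

Let $\mathbf X=(X_1,\ldots,X_M)$ have correlation matrix $R$, and for $1\le k\le M-1$ let $g_k(\mathbf X)$ be the sum of the $k$ largest eigenvalues of $R$. Let $\Phi$ be the set of marginal transformations $\phi(\mathbf X)=(\phi_1(X_1),\ldots,\phi_M(X_M))$ whose coordinates have mean 0 and variance 1, and write $g_k(\phi)$ for $g_k(\phi(\mathbf X))$. Koyak (1987) proposed

$$g_k^*(\mathbf X)=\sup_{\phi\in\Phi}g_k(\phi) \tag{1.1}$$

as a multivariate form of maximal correlation. The ratio $g_k^*/g_k$ measures how much low-dimensional structure a linear principal component analysis can overlook. For $k=1$, (1.1) is also the best constant in

$$\operatorname{var}\sum_j f_j(X_j)\le g_1^*(\mathbf X)\sum_j\operatorname{var}f_j(X_j). \tag{1.2}$$

Koyak proved that $g_k^*=g_k$ for Gaussian vectors. He also observed that equality fails for uncorrelated, non-Gaussian spherical vectors. This leaves the question of how badly it can fail under a qualitative assumption on the shape of the distribution. Some assumption is needed, since uncorrelated variables can be one-to-one functions of each other. We take the assumption to be convexity.

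Later results have relied on more structure. Feizi and Tse (2017) studied (1.1) for Gaussian and for finitely supported variables. Guo and Zhang (2022) identified the extreme eigenvalues for pairwise Gaussian vectors and for nested sums of i.i.d. variables. The closest work is that of Arnese and Lacker (2026). Building on Ascolani, Lavenant and Zanella (2024), they showed that $g_1^*\le b/a$ for a smooth density $e^{-V}$ with $\nabla^2V\succeq aI$ and $\partial_{jj}V\le b$. These conditions exclude uniform distributions on convex bodies. They also proved that, when $g_1$ is bounded, typical low-dimensional marginals of a log-concave density are close to product measures in total variation. That does not control (1.1), because a transformation may put its variance on a rare event.

Suppose that $\mathbf X$ is an affine image of the uniform distribution on a convex body in $\mathbf R^N$. Since $R$ has rank at most $N$, the ratio $g_k^*/g_k$ is at most $\max(1,N/k)$. We know of no earlier improvement on the order of this bound. We show in Section 4 that

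$$g_k^*(\mathbf X)\le CN^{2/3}g_k(\mathbf X),\qquad 1\le k\le M-1, \tag{1.3}$$

with $C$ universal, and in Section 5 that the order $N^{2/3}$ is attained. In particular, suppose that the $N$ coordinates of a convex body are uncorrelated. However they are transformed, at least $cN^{1/3}$ principal components are needed to account for half of the variance. For some bodies and transformations, $CN^{1/3}$ components account for 99 percent of it.

Inequality (1.3) follows from a bound for all log-concave vectors, which involves either the radius of the support or the entropy of the transformation (Theorem 4.1). Its main ingredient is Proposition 3.3, which limits the number of nearly orthogonal directions in which the half-space depth of a point can be almost attained.

We use two deep results from convex geometry: the slicing theorem and the Kannan–Lovász–Simonovits (KLS) inequality. The second is taken from the recent preprint of Bizeul, Klartag and Lehec (2026) and is used once. If it is replaced by the published bound of Klartag (2023), the same proof gives (1.3) with an additional factor $\log(N+1)$.

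## 2. Mathematical framework.

The letters $c$ and $C$ denote positive universal constants, whose values may change. A random vector is *log-concave* if it is an affine image of one having a log-concave density. It is *isotropic* if it has mean 0 and identity covariance.

Through Section 4, $\mathbf X$ is log-concave with nondegenerate coordinates, which we standardize. If $R$ has rank $r$, then

$$X_j=\langle v_j,\mathbf Z\rangle,\qquad j=1,\ldots,M,$$

where $\mathbf Z$ is isotropic with a log-concave density on $\mathbf R^r$ and the $v_j$ are unit vectors. The matrices $R$ and $S=\sum_jv_jv_j^T$ have the same nonzero eigenvalues. We fix $k$ and put

$$\lambda=g_k(\mathbf X)/k,\qquad n=M/\lambda. \tag{2.1}$$

Thus $\lambda\ge1$, and $n\le r$ if $k\le r$.

The following univariate facts are standard [see Bobkov (1996) and Lovász and Vempala (2007)].

PROPERTY 1. Let $Y$ have log-concave density $q$, distribution function $F$, mean $\beta$ and variance $\sigma^2$.

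(a) $c/\sigma\le\sup q\le1/\sigma$, and $q(y)\le(C/\sigma)e^{-c|y-\beta|/\sigma}$. In particular, $q(y)\le C/|y-\beta|$.

(b) $P(Y\ge\beta)\ge1/e$.

(c) $F$ and $1-F$ are log-concave, and $q\circ F^{-1}$ is concave on $(0,1)$.

Put $p=\min(F,1-F)$. By (c), $q/p$ is the maximum of a nonincreasing and a nondecreasing function, so its sublevel sets are intervals. Since $q\circ F^{-1}$ is concave and nonnegative, in the interior of the support we have

$$q\ge cp/\sigma,\qquad |(\log q)'|\le q/p\quad\text{a.e.} \tag{2.2}$$

For the same reason, $q(y)/q(s)\in[\frac12,\frac32]$ whenever $|F(y)-F(s)|\le p(s)/2$. Hence

$$q(s\pm\delta)\ge q(s)/2\qquad\text{for }\delta=p(s)/(3q(s)). \tag{2.3}$$

We also need four multivariate results.

PROPERTY 2. (a) Integrating a log-concave function over some of its arguments gives a log-concave function of the others [Prékopa (1973)].

(b) A log-concave density on $\mathbf R^d$ with covariance $\Sigma$ is bounded by $C^d(\det\Sigma)^{-1/2}$. This is the slicing theorem [Klartag and Lehec (2025)].

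(c) If $\mathbf Z$ is isotropic and log-concave, then $\operatorname{var}f(\mathbf Z)\le CE|\nabla f(\mathbf Z)|^2$ for Lipschitz $f$. This is the KLS inequality [Bizeul, Klartag and Lehec (2026), Theorem 1.1].

(d) An isotropic vector that is uniform on a convex body in $\mathbf R^N$ has length at most $N+1$ [Kannan, Lovász and Simonovits (1995), Theorem 4.1].

Our first lemma is the selection argument of Dvoretzky and Rogers (1950).

LEMMA 2.1. *Let $d\ge k$ be an integer, let $J$ be a set of at least $2\lambda d$ indices, and let $F_0\subset\mathbf R^r$ be a subspace of dimension at most 1. There are $j_1,\ldots,j_d\in J$ such that each $v_{j_l}$ has squared distance at least $\frac12$ from the span of $F_0,v_{j_1},\ldots,v_{j_{l-1}}$.*

PROOF. The mean of the $d$ largest eigenvalues of $R$ is at most $\lambda$. Therefore $\sum_j|\Pi v_j|^2=\operatorname{trace}\Pi S\le\lambda d$ for any orthogonal projection $\Pi$ of rank at most $d$. Some $j\in J$ then has $|\Pi v_j|^2\le\frac12$, and the indices can be chosen successively. □

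For square-integrable $f=(f_1(X_1),\ldots,f_M(X_M))$, let $G(f)$ be the sum of the $k$ largest eigenvalues of its covariance matrix. If $\Gamma(M,k)$ denotes the $M\times M$ orthogonal projections of rank at most $k$, then

$$G(f)=\max_{A\in\Gamma(M,k)}E|A(f-Ef)|^2. \tag{2.4}$$

So $G^{1/2}$ is a seminorm, and $G(\phi)=g_k(\phi)$ on $\Phi$. The next lemma adapts the test of Schur (1911) from one eigenvalue to $k$ of them. Let

$$\mathcal W=\Big\{\gamma\in[0,1]^M:\ \sum_j\gamma_j^2v_jv_j^T\preceq4\lambda I\Big\}.$$

LEMMA 2.2. *Suppose that nonnegative functions $a_{ij}$ satisfy, for all $i$ and $j$,*

$$|Ef_if_j|^2\le E[f_i^2a_{ij}(X_i)]\;E[f_j^2a_{ji}(X_j)]. \tag{2.5}$$

*Then*

$$G(f)\le2k\max_i\sup_{\gamma\in\mathcal W}E\Big[f_i^2\sum_j\gamma_ja_{ij}(X_i)\Big].$$

PROOF. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalues exceeding $\lambda$. There are fewer than $k$ of these, so $\sum_j|\Pi v_j|^2\le k\lambda$. Given $A\in\Gamma(M,k)$, put

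$$\pi_j=A_{jj}+|\Pi v_j|^2/\lambda,\qquad\gamma_{ij}=|A_{ij}|/(\pi_i\pi_j)^{1/2},$$

with $0/0=0$. Then $\sum_j\pi_j\le2k$ and $\gamma_{ij}\le1$. Since $\sum_jA_{ij}^2=A_{ii}$, we also have $\sum_j\gamma_{ij}^2\pi_j\le1$. For a unit vector $z$ it follows that

$$\sum_j\gamma_{ij}^2\langle v_j,z\rangle^2\le2\sum_j\gamma_{ij}^2|\Pi v_j|^2+2\sum_j\langle v_j,(I-\Pi)z\rangle^2\le4\lambda.$$

Thus every row of the symmetric matrix $(\gamma_{ij})$ belongs to $\mathcal W$. By (2.5) and the arithmetic–geometric mean inequality,

$$E|Af|^2\le\sum_{i,j}\gamma_{ij}(\pi_i\pi_j)^{1/2}|Ef_if_j|\le\sum_i\pi_i\sum_j\gamma_{ij}E[f_i^2a_{ij}(X_i)].$$

Centering $f$ does not increase the left side, so (2.4) finishes the proof. □

## 3. Conditioning on one variable.

Let $q_j$ be the density of $X_j$, and put

$$p_j(y)=\min\{P(X_j\le y),P(X_j\ge y)\},\qquad\ell_j(y)=-\log p_j(y).$$

We also write $\ell_j^+(y)=-\log P(X_j\ge y)$. This function is convex and nondecreasing.

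For $s$ interior to the support of $X_i$, let $P_{i,s}$ and $E_{i,s}$ refer to the conditional law given $X_i=s$, obtained by restricting the density of $\mathbf Z$ to a hyperplane. This law is log-concave. Joint and conditional densities will always be the versions obtained by integrating the density of $\mathbf Z$ over fibers. Let $\kappa_{ij}(s)$ be the supremum of the density of $X_j$ under $P_{i,s}$, with $\kappa_{ij}=\infty$ if $v_j=\pm v_i$.

PROPOSITION 3.1. *For every closed half-space $H$,*

$$P(\mathbf Z\in H)\ge p_i(s)\,P_{i,s}(\mathbf Z\in H)^3/96.$$

PROOF. Write the event as $\{Y\ge y_0\}$ with $Y$ linear in $\mathbf Z$, and suppose that its conditional probability $\eta$ is positive. If $Y$ is a multiple of $X_i$, the event has probability at least $p_i(s)$. Otherwise $(X_i,Y)$ has a density $q$, and

$$U(t,a)=\int_a^\infty q(t,y)\,dy,\qquad V(t,a)=\int_{-\infty}^aq(t,y)\,dy$$

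are log-concave in $(t,a)$.

Take $\delta=p_i(s)/(3q_i(s))$. Let $a_\pm$ be the conditional medians of $Y$ given $X_i=s\pm\delta$, and let $a$ be their mean. By (2.3) and log-concavity, $V(s,a)\ge q_i(s)/4$, so $P_{i,s}(Y\le a)\ge\frac14$. By symmetry we may assume that $a_+\ge a$. Then $U(s+\delta,a)\ge q_i(s)/4$.

Choose $y_1$ with $P_{i,s}(Y\ge y_1)=\eta/2$, and let $\sigma^2$ be the variance of $Y$ under $P_{i,s}$. Property 1(a) gives $y_1-y_0\ge\sigma\eta/2$. Chebyshev's inequality, applied at $a$ and at $y_1$, gives $y_1-a\le4\sigma\eta^{-1/2}$. For $0\le\tau\le\eta^2/8$ we therefore have $(1-\tau)y_1+\tau a\ge y_0$, and

$$U(s+\tau\delta,y_0)\ge U(s,y_1)^{1-\tau}U(s+\delta,a)^\tau\ge q_i(s)\eta/4.$$

Integration gives $P(Y\ge y_0)\ge\delta q_i(s)\eta^3/32$, as required. □

Applying the proposition to the two tails of $X_j$, we obtain

$$P_{i,s}\{\ell_j(X_j)\ge\ell_i(s)+u\}\le10e^{-u/3},\qquad u\ge0. \tag{3.1}$$

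Next we show that conditioning can concentrate only a limited number of the variables.

PROPOSITION 3.2. *There is a universal constant $K$ such that the set $\mathcal E_i(s)=\{j:\kappa_{ij}(s)>K\}$ satisfies*

$$|\mathcal E_i(s)|\le C\lambda\,[k+\ell_i(s)].$$

PROOF. Let $d=\lfloor|\mathcal E_i(s)|/(2\lambda)\rfloor$. We may assume that $d\ge k$. Select $d$ indices from $\mathcal E_i(s)$ by Lemma 2.1, with $F_0$ spanned by $v_i$. The covariance matrix of $X_i$ and the selected variables has determinant at least $2^{-d}$. By Property 2(b), their joint density is at most $C_1^{d+1}$, with $C_1$ universal.

By Property 1(a), each selected variable has conditional standard deviation at most $1/K$. Markov's inequality puts the selected vector, with conditional probability at least $\frac12$, in an $l_1$-ball of radius $2d/K$. This ball has volume at most $(4e/K)^d$, so

$$q_i(s)/2\le C_1^{d+1}(4e/K)^d.$$

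Take $K=4e^2C_1$. By (2.2), $d\le\ell_i(s)+C$. □

This bound is of no use far out in the tails. There we count the variables that can be nearly as extreme as the conditioning variable.

PROPOSITION 3.3. *Let $L\ge4$ and $b\in\mathbf R^r$, and put $b_j=\langle v_j,b\rangle$. Suppose that $P(\mathbf Z\in H)\ge e^{-L}$ for every closed half-space $H$ containing $b$. Then $|b|\le CL$. If, in addition, $1\le D\le L/2$, $t\ge1$, and the index set $J$ satisfies*

$$\ell_j(b_j)\ge L-D\quad(j\in J),\qquad\sum_{j\in J}v_jv_j^T\preceq\lambda t^2I,$$

*then*

$$|J|\le C\lambda\,[\,k+(tD)^2+(|b|tD)^{2/3}\,]. \tag{3.2}$$

PROOF. The first assertion follows from Property 1(a), applied to the component of $\mathbf Z$ in the direction of $b$. For the second, put $m=|J|/\lambda$. We may assume that $m\ge8\max(k,D)$, since otherwise (3.2) is immediate.

After changing signs, we may also assume that $\ell_j(b_j)=\ell_j^+(b_j)$ for $j\in J$. Let $\theta_j\ge0$ be a subgradient of $\ell_j^+$ at $b_j$. Since $\ell_j^+(0)\le1$ by Property 1(b),

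$$\theta_jb_j\ge L-D-1\ge L/4. \tag{3.3}$$

In particular, $\theta_j$ and $b_j$ are positive. By convexity, $W_j=\theta_j(X_j-b_j)$ satisfies

$$P(W_j\ge w)\le e^{-L+D-w}\qquad\text{for all real }w. \tag{3.4}$$

We first find a point near $b$ at which a marginal density is large. The event $\{\sum_JW_j\ge0\}$ has probability at least $e^{-L}$. Let $Q$ be the conditional law given this event. Then $Q(W_j\ge w)\le e^{D-w}$, so the positive part of $W_j$ has $Q$-expectation at most $2D$. Since $\sum_JW_j\ge0$ under $Q$,

$$\sum_JE_Q|W_j|\le4D|J|.$$

Also, $\sum_Jb_j^2\le\lambda t^2|b|^2$. Consequently, at least half of the indices in $J$ satisfy

$$E_Q|W_j|\le16D,\qquad b_j\le2t|b|m^{-1/2}. \tag{3.5}$$

Put $d=\lfloor m/4\rfloor$, so that $d\ge m/8\ge\max(k,D)$. Select $d$ of these indices by Lemma 2.1, and number them $1,\ldots,d$ so that $\theta_1$ is the smallest $\theta_j$. By Property 2(b), the density $q$ of $(X_1,\ldots,X_d)$ is at most $C^d$.

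Consider the subset of $\mathbf R^d$ on which

$$|W_1|\le64D,\qquad\sum_{j\le d}|W_j|\le64Dd.$$

It has $Q$-probability at least $\frac12$, and hence $P$-probability at least $e^{-L}/2$. Its volume is at most $(CD/\theta_1)^d$. It therefore contains a point $z$ with

$$\varepsilon:=q(z)/\sup q\ge e^{-L}(c\theta_1/D)^d. \tag{3.6}$$

Now shrink the distribution toward $z$. For $0<\tau\le1$, log-concavity gives

$$q((1-\tau)z+\tau y)\ge q(z)^{1-\tau}q(y)^\tau\ge\varepsilon q(y).$$

Integrating over $\{y_1\ge0\}$ shows that the set $(1-\tau)z+\tau\{y:y_1\ge0\}$ has probability at least $\tau^d\varepsilon/e$. On this set, $W_1\ge-64D-\tau\theta_1b_1$. From (3.4) and (3.6),

$$(c\tau\theta_1/D)^d\le\exp(1+65D+\tau\theta_1b_1).$$

Choose $\tau=\min\{1,d/(\theta_1b_1)\}$. The right side is then at most $e^{67d}$, so

$$\min(\theta_1,\ d/b_1)\le CD.$$

By (3.3), (3.5) and $|b|\le CL$, we have $\theta_1\ge cm^{1/2}/t$ and $d/b_1\ge cm^{3/2}/(t|b|)$. Hence $m\le C(tD)^2$ or $m\le C(|b|tD)^{2/3}$. □

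We shall apply this with $b$ equal to a conditional mean.

PROPOSITION 3.4. *Let $b=E_{i,s}\mathbf Z$ and $L=\ell_i(s)+8$. Every closed half-space containing $b$ has probability at least $e^{-L}$. Moreover, the numbers $D_j=1+L-\ell_j(b_j)$ are at least 1, and*

$$E_{i,s}\exp\{[\ell_j(X_j)-\ell_i(s)]/30\}\le CD_j^{-5/6}. \tag{3.7}$$

PROOF. A closed half-space containing $b$ has conditional probability at least $1/e$, by Property 1(b). Since $96e^3<e^8$, Proposition 3.1 gives the first assertion, and with it $D_j\ge1$.

By (3.1), the left side of (3.7) is bounded, so we may assume that $D=D_j$ is large. The function $\ell_j$ is the maximum of $\ell_j^+$ and its analog for the lower tail. By symmetry it suffices to bound $E_{i,s}e^{W/30}$, where $W=\ell_j^+(X_j)-L$.

Since $\ell_j^+(b_j)\le L+1-D$, there are points $b_j<y_1<y_2$ at which $\ell_j^+$ equals $L-30\log D$ and $L+3\log D$, respectively. Property 1(a) and the convexity of $\ell_j^+$ give

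$$P_{i,s}(y_1\le X_j\le y_2)\le C\,\frac{y_2-y_1}{y_1-b_j}\le\frac{C\log D}{D}.$$

(If $X_j$ is conditionally constant, this probability is 0.) The ranges $X_j<y_1$, $y_1\le X_j\le y_2$ and $X_j>y_2$ thus contribute at most $D^{-1}$, $CD^{-9/10}\log D$ and $CD^{-9/10}$ to $E_{i,s}e^{W/30}$. The last of these bounds follows from (3.1). □

## 4. Measuring association: The log-concave case.

It remains to deal with transformations that oscillate rapidly. The following lemma requires no smoothness of the density.

LEMMA 4.1. *Let $f_i$ and $f_j$ be compactly supported functions in $L_2(\mathbf R)$. Suppose that each has Lebesgue integral zero over every cell of its own partition of $\mathbf R$ into equal intervals of length at most $h$. Then* (2.5) *holds with $a_{ij}=\min(1,4h\kappa_{ij})$ and $a_{ji}=\min(1,4h\kappa_{ji})$.*

PROOF. If $v_j=\pm v_i$, this is the Cauchy–Schwarz inequality. Otherwise let $q$ be the density of $(X_i,X_j)$. For $\tau>0$, consider the convex set $B=\{q>\tau\}$.

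The two partitions divide the plane into rectangles. Let $B_1$ be the set of points whose horizontal segment across their own rectangle lies in $B$. Define $B_2$ in the same way with vertical segments, and let $B_0$ be the union of the rectangles contained in $B$. The function $f_i(s)f_j(y)$ integrates to zero over each of $B_0$, $B_1$ and $B_2$. Furthermore,

$$1_B-1_{B_1}-1_{B_2}+1_{B_0}=1_{B\setminus(B_1\cup B_2)}-1_{(B_1\cap B_2)\setminus B_0}. \tag{4.1}$$

Fix $s$, and let $\Delta$ be the cell containing it. The vertical section $B_s$ of $B$ is an interval. Hence the vertical line through $s$ meets the first set on the right of (4.1) in at most two rectangles. The set $\{y:\Delta\times\{y\}\subset B\}$ is also an interval, so the line meets the second set in at most two rectangles.

The union of the two sets therefore has vertical sections of length at most $\min(4h,|B_s|)$. Likewise, its horizontal sections have length at most $\min(4h,|B^y|)$, where $B^y$ is the horizontal section of $B$. By the Cauchy–Schwarz inequality,

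$$\Big|\iint_Bf_i(s)f_j(y)\,ds\,dy\Big|^2\le\int f_i^2\min(4h,|B_s|)\,ds\int f_j^2\min(4h,|B^y|)\,dy.$$

Take square roots, integrate over $\tau$, and apply the Cauchy–Schwarz inequality again. The lemma follows, because

$$\int_0^\infty\min(4h,|B_s|)\,d\tau\le\min\{4h\sup_yq(s,y),\ q_i(s)\}=q_i(s)a_{ij}(s).\qquad\square$$

Define the radius of $\mathbf X$ and the entropy of $\phi\in\Phi$ by

$$\varrho=\operatorname{ess\,sup}|\mathbf Z|,\qquad\operatorname{Ent}(\phi)=\max_jE[\phi_j^2\log\phi_j^2].$$

Thus $\varrho$ is the largest Mahalanobis distance from the mean to a point of the support. Either quantity may be infinite.

THEOREM 4.1. *There is a universal constant $C$ with the following property. If $\mathbf X$ is log-concave with nondegenerate coordinates, $1\le k\le M-1$ and $\phi\in\Phi$, then*

$$g_k(\phi)\le C\Big[\frac{kM}{g_k(\mathbf X)}+\min\{\varrho,\operatorname{Ent}(\phi)\}\Big]^{2/3}g_k(\mathbf X). \tag{4.2}$$

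PROOF. The first term in brackets is the number $n$ of (2.1), and $g_k(\phi)\le M=\lambda n$. So (4.2) is immediate if $n<64$ or $k>n^{1/3}$. Assume the contrary, and put $h=n^{-1/3}$.

Divide the support of $X_j$ into central, steep and tail regions:

$$I_j=\{\ell_j\le\sqrt n,\ p_j\ge hq_j\},\qquad S_j=\{\ell_j\le\sqrt n,\ p_j<hq_j\},\qquad T_j=\{\ell_j>\sqrt n\}.$$

Proposition 3.2 gives

$$|\mathcal E_i(s)|\le C\lambda\sqrt n,\qquad s\in I_i\cup S_i. \tag{4.3}$$

The set $I_j$ is a compact interval containing both quartiles, so its length is at least $\frac12$. Divide it into equal cells of length between $h/2$ and $h$. By (2.2), $q_j$ varies by a factor of at most $e$ on each cell.

On each cell, let $\psi_j$ be the symmetric tent function that vanishes at the endpoints and has the same Lebesgue integral as $\phi_j$. Put $\psi_j=0$ outside $I_j$. Then $\psi_j$ is Lipschitz. The height of a tent is twice the average of $\phi_j$ over its cell, so

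$$E\psi_j^2\le C,\qquad E(\psi_j')^2\le Ch^{-2}.$$

We bound $G$ separately on the four terms of

$$\phi_j=\psi_j+(\phi_j1_{I_j}-\psi_j)+\phi_j1_{S_j}+\phi_j1_{T_j}. \tag{4.4}$$

*The smooth term.* Let $A\in\Gamma(M,k)$. Apply Property 2(c) to the coordinates of $A\psi$ in an orthonormal basis of the range of $A$. This gives

$$E|A(\psi-E\psi)|^2\le C\operatorname{trace}A(R\circ U),\qquad U_{ij}=E\psi_i'\psi_j',$$

where $\circ$ is the Schur product. Raise the diagonal entries of $U$ to a common value $Ch^{-2}$. This does not decrease the trace, and it makes $U$ a multiple of a correlation matrix.

We now argue as Koyak (1987) did in the Gaussian case. By the theorem of Bapat and Sunder (1985), Schur multiplication by a correlation matrix cannot increase the sum of the $k$ largest eigenvalues of a symmetric matrix. Hence $G(\psi)\le Cn^{2/3}k\lambda$.

*The oscillating term.* Lemma 4.1 applies to the functions $\phi_j1_{I_j}-\psi_j$. For $s\in I_i$, (4.3) gives

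$$\sum_j\min\{1,4h\kappa_{ij}(s)\}\le4KhM+|\mathcal E_i(s)|\le C\lambda n^{2/3}.$$

By Lemma 2.2, $G$ is at most $Cn^{2/3}k\lambda$ on this term.

*The steep term.* Suppose that positive weights satisfy $w_{ij}(s,y)w_{ji}(y,s)=1$. By the Cauchy–Schwarz inequality, the functions $\phi_j1_{S_j}$ satisfy (2.5) with

$$a_{ij}(s)=E_{i,s}[w_{ij}(s,X_j)1_{S_j}(X_j)]. \tag{4.5}$$

When $p_i(s)<p_j(y)$, take

$$w_{ij}(s,y)=\begin{cases}[p_i(s)/p_j(y)]^{1/2},&j\notin\mathcal E_i(s),\\ \log n,&j\in\mathcal E_i(s).\end{cases}$$

Reciprocity determines the weights when $p_i(s)>p_j(y)$. In the case of equality, take the weight to be 1.

Fix $s\in S_i$ and write $p=p_i(s)$. If $v_j=\pm v_i$, then $j\in\mathcal E_i(s)$ and $a_{ij}(s)\le1$. Otherwise equality has conditional probability 0, and we split the values $y\in S_j$ in (4.5) into three sets.

(i) $p_j(y)>p$. If $j\in\mathcal E_i(s)$, the contribution is at most $\log n$. If not, the conditional density on $S_j$ is at most $K\le Khq_j/p_j$. Substituting $u=p_j(y)$ on each side of the median bounds the contribution by

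$$2Kh\int_p^\infty p^{1/2}u^{-3/2}\,du=4Kh.$$

(ii) $p_j(y)<p$ and $i\notin\mathcal E_j(y)$. The joint density at $(s,y)$ is at most $Kq_j(y)$. The contribution is therefore at most

$$\frac{2K}{q_i(s)}\int_0^p(p/u)^{1/2}\,du=\frac{4Kp}{q_i(s)}\le4Kh.$$

(iii) $p_j(y)<p$ and $i\in\mathcal E_j(y)$. The weight is $1/\log n$, so the contribution is at most 1. Suppose further that $j\notin\mathcal E_i(s)$. The density bound in (i) gives

$$P_{i,s}\{X_j\in S_j,\ p/n<p_j(X_j)<p\}\le2Kh\log n,$$

and (3.1) gives $P_{i,s}\{p_j(X_j)\le p/n\}\le10h$. The contribution is then at most $Ch$.

Together with (4.3), these estimates yield

$$\sum_ja_{ij}(s)\le ChM+C|\mathcal E_i(s)|\log n\le C\lambda n^{2/3}.$$

Lemma 2.2 again bounds $G$ by $Cn^{2/3}k\lambda$.

*The tail term.* Use the reciprocal weights $\exp\{[\ell_j(y)-\ell_i(s)]/30\}$. They show that the functions $\phi_j1_{T_j}$ satisfy (2.5), with $a_{ij}(s)$ equal to the left side of (3.7).

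Fix $s\in T_i$ and $\gamma\in\mathcal W$, and take $b$, $L$ and $D_j$ from Proposition 3.4. To each $j$ with $\gamma_j>0$ assign a pair $(t,D)$. Here $t$ is the least of $2,4,8,\ldots$ with $\gamma_j\ge2/t$, and $D$ is the least of $1,2,4,\ldots$ with $D_j\le D$. By (3.7),

$$\gamma_ja_{ij}(s)\le C(tD)^{-5/6}.$$

The indices with $tD>\sqrt n/2$ contribute at most $CMn^{-5/12}=C\lambda n^{7/12}$ in total.

Suppose that $tD\le\sqrt n/2$, and let $J$ be the set of indices assigned to $(t,D)$. Then $D\le L/2$ and $\ell_j(b_j)\ge L-D$ on $J$. Since $\gamma\in\mathcal W$, we also have $\sum_Jv_jv_j^T\preceq\lambda t^2I$. So Proposition 3.3 applies. As $k\le n^{1/3}$ and $(tD)^2\le(ntD)^{2/3}$, it gives

$$|J|\le C\lambda\,[(n+|b|)tD]^{2/3}.$$

The sum of $(tD)^{2/3-5/6}$ over dyadic $t$ and $D$ converges. Hence

$$\sum_j\gamma_ja_{ij}(s)\le C\lambda(n+|b|)^{2/3},\qquad\text{where }|b|\le\min\{\varrho,C\ell_i(s)\}.$$

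Apply Lemma 2.2, and then Jensen's inequality for the probability measure $\phi_i^2\,dP$. On the tail term, $G$ is at most

$$Ck\lambda\max_i\big[n+\min\{\varrho,E\phi_i^2\ell_i(X_i)\}\big]^{2/3}.$$

Finally, $p_i(X_i)$ is uniform on $(0,\frac12)$, so $Ee^{\ell_i(X_i)/2}=2\sqrt2$. The variational inequality for entropy gives

$$\tfrac12E\phi_i^2\ell_i(X_i)\le E[\phi_i^2\log\phi_i^2]+\log(2\sqrt2).$$

Since $G^{1/2}$ is a seminorm and $k\lambda=g_k(\mathbf X)$, the four estimates prove (4.2). □

COROLLARY 4.1. *Let $\mathbf X$ have nondegenerate coordinates, and let $1\le k\le M-1$.*

(a) *If $\mathbf X$ is an affine image of the uniform distribution on a convex body in $\mathbf R^N$, then $g_k^*(\mathbf X)\le CN^{2/3}g_k(\mathbf X)$.*

(b) *If $\mathbf X$ is an affine image of any log-concave distribution in $\mathbf R^N$, then $g_k(\phi)\le CN^{2/3}g_k(\mathbf X)$ for every $\phi\in\Phi$ with $\max_jE\phi_j^4\le e^N$.*

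PROOF. If $k>r$, then $g_k(\mathbf X)=M$ and there is nothing to prove. Otherwise $n\le r\le N$. In case (a), $\mathbf Z$ is an orthogonal projection of an isotropic version of the uniform vector, so $\varrho\le N+1$ by Property 2(d). In case (b), Jensen's inequality gives $\operatorname{Ent}(\phi)\le\max_j\log E\phi_j^4\le N$. □

## 5. Optimality of the exponent.

We construct a convex body with many distant, narrow tips. A group of about $N^{2/3}$ uncorrelated variables takes its extreme values at each tip.

THEOREM 5.1. *Let $m$ be an integer with $16\le m\le N^{2/3}$. There is a centrally symmetric convex body in $\mathbf R^N$ whose uniform vector $\mathbf X$ is isotropic and has the following property. There are $\lfloor N/m\rfloor$ disjoint groups of $m$ coordinates and a number $x$ such that*

$$\operatorname{corr}\big(1_{\{X_i\ge x\}},1_{\{X_j\ge x\}}\big)\ge1-Cm^{3/2}/N$$

*whenever $i$ and $j$ belong to the same group.*

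PROOF. Put $\eta=m^{3/2}/N$ and $\nu=\lfloor N/m\rfloor$. We may assume that $\eta$ is below a small universal constant, since otherwise any isotropic cube will do when $C$ is large.

Write a point of $\mathbf R^N$ as $(z,y_1,\ldots,y_\nu,w)$, where $z\in\mathbf R^\nu$, $y_l\in\mathbf R^{m-1}$ and $w\in\mathbf R^{N-\nu m}$. Define the concave functions

$$a_0(z)=1-\|z\|_1/2,\qquad a_l(z)=\min\{1-|z_l|,\ a_0(z)\},\quad1\le l\le\nu.$$

Take a uniform point in the convex body

$$\{\|w\|_\infty\le a_0(z),\quad\|y_l\|_\infty\le a_l(z)\text{ for }1\le l\le\nu\}.$$

The body is invariant under sign changes of the coordinates, so they are centered and uncorrelated. We can write $y_l=a_l(z)U_l$, where $U_l$ is uniform on $[-1,1]^{m-1}$ and independent of $z$. On its support, $z$ has density proportional to

$$a_0(z)^{N-\nu m}\prod_{l=1}^\nu a_l(z)^{m-1}. \tag{5.1}$$

We have $a_l=a_0$ unless $|z_l|>\|z\|_1/2$, which can happen for at most one $l$. Thus $a_0$ appears in (5.1) with total exponent at least $N-\nu-m+1\ge N/4$. For $z_1>0$, the logarithmic derivative of (5.1) in $z_1$ is consequently at most $-N/8$ a.e. So $|z_1|$ is stochastically smaller than an exponential variable with mean $8/N$.

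Let $\sigma$ be the standard deviation of $z_1$, and let $\tau$ be that of a coordinate of $y_1$. Since $Ea_1\ge1-E\|z\|_1\ge1-8/m\ge\frac12$, we have

$$\sigma\le C/N,\qquad\tau\ge c. \tag{5.2}$$

Choose an $m\times m$ orthogonal matrix with rows of the form $(m^{-1/2},u_j^T)$, and define the first group of variables by

$$X_j=\frac{z_1}{\sigma\sqrt m}+\frac{\langle u_j,y_1\rangle}{\tau},\qquad j=1,\ldots,m.$$

Define the other groups in the same way from $(z_l,y_l)$, and standardize $w$. The resulting vector is isotropic and uniform on a centrally symmetric convex body. By symmetry, it suffices to consider the first group.

Put $T=1-z_1$ and $\xi_j=\sigma\sqrt m\langle u_j,U_1\rangle/\tau$. Then

$$1-\sigma\sqrt m\,X_j=T-a_1\xi_j,\qquad0\le a_1\le T.$$

Fix $i$ and $j$, and let $\xi=|\xi_i|+|\xi_j|$. This variable is independent of $T$, and $\xi\le Cm/N\le\frac12$ by (5.2). The events $A_j=\{\sigma\sqrt m\,X_j\ge1-\varepsilon\}$ satisfy

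$$\{T\le\varepsilon/(1+\xi)\}\subset A_i\cap A_j,\qquad A_i\cup A_j\subset\{T\le\varepsilon/(1-\xi)\}. \tag{5.3}$$

Set $z_1=1-t$ in (5.1) and divide by $t^{m-1}$. The quotient is at most 1. As $t\downarrow0$, it has a positive limit where $\sum_{l>1}|z_l|<1$ and vanishes eventually where that sum exceeds 1. By dominated convergence, $P(T\le t)/t^m$ has a finite positive limit. Since $P(A_i\cup A_j)\to0$, (5.3) now implies

$$\liminf_{\varepsilon\downarrow0}\operatorname{corr}(1_{A_i},1_{A_j})\ge\frac{E(1+\xi)^{-m}}{E(1-\xi)^{-m}}\ge\frac{1-mE\xi}{Ee^{2m\xi}}.$$

By (5.2), $m|\xi_j|\le C\eta|\langle u_j,U_1\rangle|$. The coordinates of $U_1$ are independent and $|u_j|\le1$, so Hoeffding's inequality gives $P(|\langle u_j,U_1\rangle|>t)\le2e^{-t^2/2}$. The last ratio is therefore at least $1-C\eta$. Choosing $\varepsilon$ small enough, and enlarging $C$, completes the proof. □

COROLLARY 5.1. *Let $1\le k<M\le N$. Let $\mathbf X$ range over the $M$-vectors with identity correlation matrix that are affine images of uniform distributions on convex bodies in $\mathbf R^N$. Then*

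$$c\min(M,kN^{2/3})\le\sup_{\mathbf X}g_k^*(\mathbf X)\le C\min(M,kN^{2/3}).$$

PROOF. The upper bound follows from Corollary 4.1(a) and $g_k^*\le M$. For bounded $N$, the lower bound follows from $g_k^*\ge k$.

For large $N$, take $m=\lfloor cN^{2/3}\rfloor$ in Theorem 5.1, with $c$ so small that the correlations within groups are at least $\frac12$. List the coordinates group by group and retain the first $M$. The first $\min(k,\nu)$ groups contain at least $\min(M,km)/2$ retained coordinates. Use the standardized indicators as their transformations. In (2.4), take the projection onto the vectors that are constant on each of these groups and zero elsewhere. This gives $g_k^*\ge\min(M,km)/4$. □

With $M=N$, the corollary shows that (1.3) has the right order for every $k\le N^{1/3}$. If $c$ is smaller still and $N$ is large, the $\nu\le CN^{1/3}$ groups account for 99 percent of the variance, as stated in Section 1.

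We can instead fix $M$, take $m=\max(M,16)$ and let $N\to\infty$. Retaining $M$ coordinates of one group gives isotropic log-concave vectors in $\mathbf R^M$ with $g_1^*\to M$. Thus the term $\min\{\varrho,\operatorname{Ent}(\phi)\}$ cannot be removed from (4.2), and Corollary 4.1(b) is false for unrestricted transformations.

## 6. Discussion.

Theorem 4.1 can be read in terms of proportions of variance. If the first $k$ linear components of a log-concave vector account for a proportion $\pi=g_k(\mathbf X)/M$, then

$$g_k(\phi)/M\le C\,[\,k^{2/3}\pi^{1/3}+\operatorname{Ent}(\phi)^{2/3}\pi\,].$$

For fixed $k$ and bounded entropy, a transformation therefore cannot produce dominant components when the linear ones are negligible. This holds uniformly in the number of variables.

There is also a consequence for regression. Taking $f_j=E[Y|X_j]$ in (1.2) and applying the Cauchy–Schwarz inequality to $\operatorname{cov}(Y,\sum_jf_j)$ gives

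$$\sum_j\operatorname{var}E[Y|X_j]\le g_1^*(\mathbf X)\operatorname{var}Y$$

for any square-integrable response $Y$. If the design is isotropic and uniform on a convex body in $\mathbf R^N$, at most $CN^{2/3}/\varepsilon$ coordinates can each explain a fraction $\varepsilon$ of the variance of $Y$.

Koyak (1987) cautioned that two-valued transformations can attain the maximal correlation when the support falls into separate pieces. Theorem 5.1 shows that a convex support does not prevent nearly the same behavior, although Corollary 4.1 limits the number of variables that can take part in it together. The events in our construction have probability exponentially small in $N$. We have not determined the best exponent of $kM/g_k(\mathbf X)$ in (4.2) when the entropy of the transformation is held fixed, and it may be smaller than $2/3$.

## REFERENCES

ARNESE, M. and LACKER, D. (2026). Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460.

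ASCOLANI, F., LAVENANT, H. and ZANELLA, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

BAPAT, R. B. and SUNDER, V. S. (1985). On majorization and Schur products. *Linear Algebra Appl.* **72** 107–117.

BIZEUL, P., KLARTAG, B. and LEHEC, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

BOBKOV, S. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* **24** 35–48.

DVORETZKY, A. and ROGERS, C. A. (1950). Absolute and unconditional convergence in normed linear spaces. *Proc. Nat. Acad. Sci. U.S.A.* **36** 192–197.

FEIZI, S. and TSE, D. (2017). Maximally correlated principal component analysis. arXiv:1702.05471.

GUO, Z. and ZHANG, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.* **150** 1037–1058.

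KANNAN, R., LOVÁSZ, L. and SIMONOVITS, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* **13** 541–559.

KLARTAG, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper No. 4.

KLARTAG, B. and LEHEC, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35** 1147–1168.

KOYAK, R. A. (1987). On measuring internal dependence in a set of random variables. *Ann. Statist.* **15** 1215–1228.

LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

SCHUR, I. (1911). Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *J. Reine Angew. Math.* **140** 1–28.
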